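# Known by What It Forgets: Asymptotically Foolproof Ownership Identification of Unbounded-Context Transformers Behind Hidden, Responsive Deployment Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stolen LLM is served through a deployment stack: a hidden system prompt, hidden reasoning, a decoder, and programs that rewrite the output. Bao gave a consistent ownership test for stacks made of standard decoding parameters, under an axiom about innocent models, and asked which other threat models admit such tests.

We give one test for all stateless stacks that learn about the prompt only through its token counts and the rounded logits of the stolen model. The model is a causal softmax transformer with at least two blocks, rotary or no positional encoding, exact arithmetic and unbounded context. The law of its weights is assumed to have a density. With high probability, the test accuses every such stack whose answer distribution varies by a prescribed amount over our probe prompts. It acquits, with high probability, every stateless system built independently of the weights. The number of queries does not depend on the complexity of the stack, the precision of the logits, or the amount of hidden text. The probes must grow with the precision, and linearly with the hidden text.

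The proof shows that, on our probes and in the long-prompt limit, independently drawn transformers retain no common information. Under a stronger variability condition, we also handle secret routers that read the prompt. No test with bounded prompt length can cover the whole class. Our constants are not explicit, and our probes are far longer than current context windows.

## Introduction

The owner of LLM A suspects that a black-box service, LLM B, runs on A's weights. A test of this suspicion should catch a thief who knows how the test works, and it should spare an unrelated model. We consider non-invasive tests, which plant nothing in A. Three lines of work are relevant.

**#1: Comparing outputs**

Model equality tests compare B with a reference deployment [2]. Provenance tests compare its similarity to A with that of control models [3, 4]. Other methods use constraints that the output layer places on log-probabilities or token rankings [5, 6]. Recent fingerprints also target changed prompts and sampling settings, and are evaluated empirically [7, 8].

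The closest result to ours is Bao's [1]. Standard decoding parameters act affinely on the log-odds of suitable first tokens, so their effect can be cancelled. That argument excludes system prompts and reasoning, and it needs specified tokens to survive truncation. Its guarantee for innocent models is derived from an axiom, which says that they avoid the set on which the test accuses.

**#2: Using the randomness of training**

Zhu et al. [9] and Kuditipudi et al. [10] define innocence as independence from the owner's training randomness, and obtain exact false-positive guarantees. We adopt this definition. Such a guarantee does not by itself show that an adversarial deployment will be detected.

**#3: Using inputs that a model confuses**

Inputs that one network treats alike are often distinguished by another, as the metamer experiments of Feather et al. show [11]. Bradshaw [12] uses level sets of a model as fingerprints when its inputs carry a Lie group action. Our test uses this idea of collisions. We prove that collisions of transformers survive an entire deployment stack, and that they separate the owner from every independent suspect whose answers vary, by a uniform margin.

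**The formal program**

Bao proposed classifying the threat models that admit a theoretically foolproof, non-invasive, black-box test. Treating one component at a time cannot finish this program, since a thief can always add another. We therefore describe a stack by the information it receives and leave its computation unrestricted.

**The scope of this paper**

Under Assumptions 1–3 below, we prove the following.

1. A responsive system that is independent of A is, with high probability, bounded away from every stack over A on sufficiently long probes. The bound does not depend on the size of the stack (Theorem 1).
2. A fixed number of queries therefore identifies every stack of a given responsiveness (Theorem 2). A sequential version almost surely makes only finitely many errors (Corollary 1).
3. Secret routers with boundedly many routes can also be handled, if the answer distributions are sufficiently diffuse (Theorem 4).
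4. Unbounded prompt length is necessary for this threat model (Theorem 5).

To our knowledge, this is the first proof of both error guarantees for a non-invasive test against arbitrary decoders combined with hidden prompts and hidden reasoning. For its narrower threat model, Bao's test keeps two advantages: it uses short prompts and assumes no particular architecture.

## Setting

### Threat model: obfuscation by a hidden deployment stack

Let $\theta$ be the weights of LLM A. Write $z_\theta(x)\in\mathbb R^V$ for its next-token logits on a token sequence $x$.

A **$(b,\ell)$-stack over $\theta$** is a randomized procedure that answers a prompt $x$ under these rules.

- It is told how often each token occurs in $x$.
- It may make any number of adaptive calls. In a call it chooses strings $s,c$ with $|s|+|c|\le\ell$ and receives the integer vector $\lfloor 2^b z_\theta(sxc)\rfloor$.
- It has no other access to $x$. Its computation is otherwise arbitrary, and it may be designed with full knowledge of $\theta$ and of the test.

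With rounded logits and at most $\ell$ added tokens per call, this includes every decoding parameter listed in [1]. It also includes greedy decoding, beam search, system prompts, chat templates, hidden reasoning, majority voting, and rewriting of the answer by another LLM, in any combination.

The owner must distinguish two cases.

- **Case 1 (theft):** B is a stack over $\theta$.
- **Case 2 (independence):** B is independent of $\theta$. It may use A's architecture, data and training recipe, or it may not be a neural network at all.

### Key assumptions

**Assumption 1 (architecture).** A is a causal transformer with $L\ge2$ blocks, width $d$, and $J$ heads of dimension $d_0=d/J$. Its vocabulary is $\{1,\dots,V\}$, with $V>d_0$. It runs in exact arithmetic on sequences of any length.

Fix $\epsilon>0$ and an orthogonal $d_0\times d_0$ matrix $R$. Put
$$\operatorname{nor}(h)=h/\sqrt{\epsilon+|h|^2/d}.$$
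The initial state at position $k$ is the embedding $E_{x_k}$. In each block, each head adds
$$W_O\,\frac{\sum_{j\le k}A_{kj}\,W_V\operatorname{nor}(h_j)}{\sum_{j\le k}A_{kj}},\qquad A_{kj}=\exp\langle W_Q\operatorname{nor}(h_k),R^{k-j}W_K\operatorname{nor}(h_j)\rangle,$$
to $h_k$. The block then applies $h\mapsto h+\operatorname{MLP}(\operatorname{nor}(h))$. The MLP is jointly real-analytic in its input and weights, and vanishes for some weights. The logits are $W_U\operatorname{nor}(h)$, where $h$ is the final state at the last position.

Heads may share key and value matrices. Normalization gains are absorbed into adjacent matrices. Rotary encoding corresponds to a block rotation $R$, and no positional encoding to $R=I$. The usual dense Llama block has this form.

**Assumption 2 (training randomness).** The law $\Pi$ of $\theta$ has a Lebesgue density.

**Assumption 3 (queries).** The owner can submit token sequences, and B is stateless. Thus B is described by a *system* $F$, which assigns to each prompt $x$ a probability vector $F(x)$ on a countable set of answers. Queries return independent samples.

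### Justification and threats not considered

Assumption 2 concerns the owner's training and places no condition on the suspect. A density at initialization survives finitely many analytic updates whose Jacobian determinants are not identically zero; see Nikolaou et al. [13]. Adding arbitrarily small Gaussian noise also produces a density.

We do not treat substantial fine-tuning, stateful services, or unrestricted rewriting of the prompt. Sliding windows, hard expert routing and length-dependent attention scaling are outside Assumption 1.

### Definitions

Put $m=d_0+1$ and $K=12VJm+1$. Let
$$\Omega=\{u=(u_1,\dots,u_{K-1}):\ u_k\in\mathbb R^m,\ \mathbf 0<u_1<\dots<u_{K-1}<\mathbf 1\},$$
with coordinatewise inequalities. Set $u_0=\mathbf 0$ and $u_K=\mathbf 1$.

- The **probe** $x_n(u)$ is written in $K$ rounds. In round $k$, for $i=1,\dots,m$ in order, write token $i$ exactly $\lfloor nu_{k,i}\rfloor-\lfloor nu_{k-1,i}\rfloor$ times. Every probe contains each of these $m$ tokens $n$ times and ends in token $m$.
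- Let $U$ be uniform on $\Omega$, and put $X=x_n(U)$. Let $(U^*,X^*)$ be an independent copy.
- The **signature** of a prompt is the table
$$S_\theta(x)=\big(\lfloor2^bz_\theta(sxc)\rfloor\big)_{|s|+|c|\le\ell}.$$
- A **partner** $X'$ of $X$ is a fresh probe conditioned on $S_\theta(X')=S_\theta(X)$. The owner can find one by rejection sampling, without querying B.
- The **responsiveness** and the **residual** of a system are
$$\operatorname{Var}_n(F)=\mathbb E\|F(X)-\mathbb EF(X)\|^2,\qquad \operatorname{Res}_\theta(F)=\mathbb E\big\|F(X)-\mathbb E[F(X)\mid S_\theta(X)]\big\|^2.$$
The norm is Euclidean, and $\theta$ is held fixed.
- A system is **$(\delta,\beta)$-diffuse** if $\Pr(\|F(X)-F(X^*)\|\le\delta)\le\beta$.
- An **$M$-way routed stack** is a stack that also receives a label in $\{1,\dots,M\}$. The label is an arbitrary secret deterministic function of the whole prompt.

We usually suppress the dependence on $n,b,\ell$. All constants may depend on the architecture and on $\Pi$.

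## Theoretical Consequences of Theft

**Fact 1:** On probes of a fixed length, the $(b,\ell)$-stacks over $\theta$ realize exactly the systems that are functions of $S_\theta$. Consequently,
$$\operatorname{Res}_\theta(F)=\min_{\tilde F}\mathbb E\|F(X)-\tilde F(X)\|^2,$$
where $\tilde F$ ranges over these stacks.

**Proof:** All probes have the same token counts, and the signature determines the reply to every call. Conversely, a stack can read the whole signature and sample from any distribution that it determines. Conditional expectation minimizes mean squared error. □

## Theoretical Consequences of Independence

The class of stacks grows with $b$ and $\ell$, so one might expect it to approximate every innocent system. Our central result shows that on long probes it does not.

**Theorem 1 (uniform separation):** Under Assumptions 1–3, for all $v,\alpha\in(0,1)$ there is $\gamma\in(0,v]$ with the following property. For every $b$ there is $C$ such that, for all $\ell$, all $n\ge C(\ell+1)$, and every fixed system $F$ with $\operatorname{Var}_n(F)\ge v$,
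$$\Pi\{\theta:\operatorname{Res}_\theta(F)<\gamma\}\le\alpha.$$

**Proof:** Deferred (★). □

**Comment:** The gap $\gamma$ is chosen before $b,\ell,n$ and $F$. The system $F$ need not be continuous in any sense, and it need not converge as $n$ grows.

## Determining LLM Ownership Identity

### The collision test

Given $v,\alpha,b,\ell$, take $\gamma$ and $C$ from Theorem 1 applied to $(v/2,\alpha/2)$. Choose $n\ge C(\ell+1)$, and put
$$N=\lceil32\gamma^{-2}\ln(2/\alpha)\rceil.$$

1. Draw a probe $X$, a partner $X'$, and an independent probe $X^*$.
2. Query B twice on $X$, obtaining $Y,Y^\circ$. Query it once on each of $X'$ and $X^*$, obtaining $Y'$ and $Y^*$.
3. Repeat steps 1 and 2 independently $N$ times. Let $\widehat{\operatorname{Res}}$ be the average of $1[Y=Y^\circ]-1[Y=Y']$. Let $\widehat{\operatorname{Var}}$ be the average of $1[Y=Y^\circ]-1[Y=Y^*]$.

**Decision rule:** Accuse B if $\widehat{\operatorname{Var}}\ge3v/4$ and $\widehat{\operatorname{Res}}\le3\gamma/4$.

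**Theorem 2:** Under Assumptions 1–3, the test makes $4N$ queries, a number independent of $b,\ell,n$, and has these properties.

1. Every system independent of $\theta$ is accused with probability at most $\alpha$. This probability includes the draw of $\theta$.
2. For every $\theta$, every $(b,\ell)$-stack over $\theta$ with $\operatorname{Var}_n(F)\ge v$ is accused with probability at least $1-\alpha$. The same holds for every system with $\operatorname{Var}_n(F)\ge v$ and $\operatorname{Res}_\theta(F)\le\gamma/2$.

**Proof:** Fix $\theta$ and $F$. The probabilities that $Y$ equals $Y^\circ$, $Y'$ and $Y^*$ are, respectively,
$$\mathbb E\|F(X)\|^2,\qquad \mathbb E\|\mathbb E[F(X)\mid S_\theta(X)]\|^2,\qquad\|\mathbb EF(X)\|^2.$$
Both estimators are therefore unbiased. Their summands lie in $[-1,1]$. By Hoeffding's inequality, a specified one-sided deviation of at least $\gamma/4$ has probability at most $e^{-N\gamma^2/32}\le\alpha/2$. Together with Fact 1 and $\gamma\le v$, this proves property 2.

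For property 1, condition on $F$, which leaves the law of $\theta$ unchanged. If $\operatorname{Var}_n(F)<v/2$, an accusation requires such a deviation of $\widehat{\operatorname{Var}}$. Otherwise, Theorem 1 gives $\operatorname{Res}_\theta(F)\ge\gamma$ except with probability $\alpha/2$. An accusation then requires such a deviation of $\widehat{\operatorname{Res}}$. □

The owner need not know $v$, $b$ or $\ell$.

**Corollary 1 (a foolproof test):** At stage $k\ge2$, run the test with $v=1/k$, $\alpha=2^{-k}$, $b=\ell=k$, and an admissible $n\ge k$. Every system independent of $\theta$ is almost surely acquitted at all sufficiently late stages. Every stack over $\theta$ with $\liminf_n\operatorname{Var}_n(F)>0$ is almost surely accused at all sufficiently late stages.

**Proof:** A $(b,\ell)$-stack is a $(k,k)$-stack once $k\ge\max(b,\ell)$. In both cases the error probabilities are summable, so the Borel–Cantelli lemma applies. □

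**Comment:** False positives can also be controlled without knowing $\gamma$ or $C$. Compute $\widehat{\operatorname{Res}}$ for $\theta$ and for $k$ fresh draws from $\Pi$. Accuse only if the value for $\theta$ is strictly the smallest. By exchangeability, an independent system is accused with probability at most $1/(k+1)$, at every $n$.

### Specific examples

For a deterministic stack, such as greedy decoding after greedy reasoning, $\operatorname{Var}_n(F)$ is the probability that two independent probes receive different answers.

For ordinary sampling, responsiveness can be proved. Fix $M$, $\tau>0$ and $T_{\max}$. Call an $M$-way routed stack *ordinary* if it behaves as follows. On each route it makes one call with fixed hidden strings and adds a fixed bias to the rounded logits. It divides by a fixed temperature in $(0,T_{\max}]$, masks tokens by any rule, and answers with one token sampled from the softmax. On every probe, at least two tokens keep probability at least $\tau$. These tokens may depend on the probe. The case $M=1$ has no router.

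**Theorem 3:** Under Assumptions 1–3, for $\Pi$-almost every $\theta$ and every $\beta>0$, there are $\delta>0$, $b_0$ and $C_0$ such that every ordinary stack over $\theta$ is $(\delta,\beta)$-diffuse whenever $b\ge b_0$ and $n\ge C_0(\ell+1)$. In particular, taking $\beta=1/2$ gives $\operatorname{Var}_n(F)\ge\delta^2/4$.

**Proof:** Deferred (★★). □

### Robustness and impersonation

**Corollary 2:** For $\Pi$-almost every $\theta$ and every $b$, there are a neighborhood of $\theta$ and a constant $C'$ with the following property. If $n\ge C'(\ell+1)$, property 2 of Theorem 2 also holds for $(b,\ell)$-stacks over any weights $\tilde\theta$ in that neighborhood.

**Proof:** Such a stack is a function of $S_{\tilde\theta}$. Two probability vectors have squared distance at most 2, so
$$\operatorname{Res}_\theta(F)\le2\Pr(S_{\tilde\theta}(X)\ne S_\theta(X)).$$
By Lemma 5 below, this is at most $\gamma/2$ for a small enough neighborhood and large enough $C'$. □

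We do not claim that this neighborhood contains practical fine-tunes.

**Corollary 3:** Suppose B is built from randomness independent of $\theta$ and a $k$-bit message that may depend on $\theta$. The collision test accuses B with probability at most $2^k\alpha$. If the message is a finite string of unrestricted length, the sequential test almost surely acquits B at all sufficiently late stages.

**Proof:** Each fixed message gives a system independent of $\theta$. Take a union over the $2^k$ messages in the first case, and over countably many messages in the second. □

Thus a finite transcript of A's answers does not suffice to impersonate A indefinitely. This is a version, for our test, of the resistance to impersonation conjectured in [1]. The second assertion relies on exact real weights: a rounded copy of $\theta$ is also a finite message. Nearby weights are covered by the fixed-stage test of Corollary 2.

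### Generalization to other threat scenarios: secret routers

A service may read the prompt with a separate model in order to select a system prompt, a retrieved document or a decoder. Partners can then receive different answer distributions. Responsiveness is no longer sufficient, because a router could print its label and ignore A. Diffuseness is sufficient.

**Theorem 4:** Under Assumptions 1–3, for every $M$ and $\alpha\in(0,1)$ there is $\beta>0$ with the following property. For every $b$ there is $C$ such that, for all $\ell$, $n\ge C(\ell+1)$ and $\delta>0$, some test satisfies:

1. Every system independent of $\theta$ is accused with probability at most $\alpha$.
2. Every $(3\delta,\beta)$-diffuse $M$-way routed $(b,\ell)$-stack over $\theta$ is accused with probability at least $1-\alpha$.

The number of queries depends on $M,\alpha,\delta$, but not on $b,\ell,n$ or the router.

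**Proof:** Deferred (★★). □

### Limits of identification

Some responsiveness condition is necessary, since a constant system is a stack over every model. Long prompts are necessary too.

**Theorem 5:** Under Assumptions 1–3, fix a maximum prompt length. Fix also a system $F(x)=D(z_{\theta'}(x))$, where $\theta'$ is any weight vector for the same architecture and $D$ is any decoder. For $\Pi$-almost every $\theta$, there are $b$ and a $(b,0)$-stack over $\theta$ that agrees with $F$ on all allowed prompts. Hence a test restricted to those prompts catches this thief with the same probability with which it falsely accuses $F$.

**Proof:** We use the analyticity argument of [13]. For any two prompts, $z_\theta(x)-z_\theta(x')$ is analytic in $\theta$. It therefore vanishes identically or only on a null set. There are finitely many allowed pairs. So, for almost every $\theta$ and large enough $b$, equality of the rounded logits under $\theta$ implies $z_{\theta'}(x)=z_{\theta'}(x')$. The stack can thus look up $F(x)$ from $\lfloor2^bz_\theta(x)\rfloor$. □

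## Asymptotic Analysis: What a Transformer Retains

We first show that everything a stack can learn about a long probe is governed by $Vd$ real numbers. We then show that the numbers retained by two generic models can be varied independently.

### The long-prompt limit

A point $u\in\Omega$ defines a path $p(t)\in[0,1]^m$ for $0\le t\le m$. The path moves from $u_{k-1}$ to $u_k$ by increasing coordinates $1,\dots,m$ in order, at unit speed. Call each straight piece a *run*. Let $\sigma(t)$ be the coordinate that is increasing at time $t$.

Let $\Gamma$ be the closure of $\{R^j:j\in\mathbb Z\}$. This is a compact group. Using its Haar probability measure, define the entire function
$$\kappa(q,q')=\int_\Gamma\exp\langle q,gq'\rangle\,dg.$$

Define states $g^l(t,i)$, for $t\in(0,m]$ and tokens $i$, starting from $g^0(t,i)=E_i$. To obtain $g^{l+1}$, apply the next block with each attention quotient replaced by
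$$\frac{\int_0^t\kappa\big(W_Q\bar g(t,i),W_K\bar g(t',\sigma(t'))\big)\,W_V\bar g(t',\sigma(t'))\,dt'}{\int_0^t\kappa\big(W_Q\bar g(t,i),W_K\bar g(t',\sigma(t'))\big)\,dt'},\qquad \bar g=\operatorname{nor}(g^l).\tag{1}$$
By induction, these states are bounded and continuous in $t$. The **memory** of the model is
$$H_\theta(u)=\big(g^L(m,i)\big)_{i=1}^V\in\mathbb R^{Vd}.$$

The vanishing influence of individual tokens under soft attention is well known [14, 15]. Related continuum limits appear in [16], and Haar averaging of rotary phases appears in [17]. We prove the version that we need.

**Lemma 1:** Fix $u\in\Omega$. Consider any sequence along which $\tilde\theta\to\theta$ and $n/(\ell+1)\to\infty$. The difference between the final state of model $\tilde\theta$ on $s\,x_n(u)\,c$ and $g^L(m,i)$ tends to zero, where $i$ is the last token of the input. The convergence is uniform over $|s|+|c|\le\ell$.

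**Proof:** Take any sequence of admissible pairs $(s,c)$, and call the input $\tilde x$. Since $\operatorname{nor}$ is bounded, all states lie in a fixed compact set. Put $t_k=\min(k/n,m)$. We prove by induction on $l$ that, for every $\tau>0$,
$$\max_{k\ge\tau n}|h_k^l-g^l(t_k,\tilde x_k)|\longrightarrow0.\tag{2}$$
The case $l=0$ is immediate.

After division by $n$, each attention numerator and denominator has the form
$$\frac1n\sum_{j\le k}\Psi(h_k^l,h_j^l,R^{k-j}),$$
where $\Psi$ is continuous in its arguments and in the weights.

Fix $0<\tau'<\tau$. Partition $[\tau',m]$ into finitely many intervals of length at most $\tau'$. Choose them so that each lies within one run, and every $g^l(\cdot,i)$ oscillates by at most $\tau'$ on each. The positions below $\tau'n$ and the interval containing $t_k$ contribute $O(\tau')$. Positions beyond $mn$ contribute $o(1)$.

On any other interval before $t_k$, the token $\tilde x_j$ is the token of the run, apart from $o(n)$ exceptions. By (2) at level $l$, we may replace $h_j^l$ there by one value of $g^l(t,\sigma(t))$. We may also replace $h_k^l$ by $g^l(t_k,\tilde x_k)$. Uniform continuity makes the total limiting error tend to zero with $\tau'$.

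It remains to average over $R^{k-j}$. By Weyl's theorem, averages of a continuous function over consecutive powers of $R$ converge to its Haar integral. The convergence is uniform in the starting power and over compact families of functions.

Letting $\tau'\downarrow0$ gives the two integrals in (1), uniformly for $k\ge\tau n$. The denominator is at least a positive constant times $\tau$. The rest of the block is continuous, so (2) holds at level $l+1$. At the last position, $t_k=m$. □

**Lemma 2:** $H_\theta(u)$ is jointly real-analytic in $(\theta,u)$.

**Proof:** Parametrize each run affinely by $\zeta\in[0,1]$. Its starting time and length are affine in $u$. We claim that on each run, $g^l$ is analytic in $(\zeta,\theta,u)$, up to and including the endpoints in $\zeta$.

On the first run, all attended tokens are equal. By induction, the states there are independent of time and analytic in $\theta$.

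On a later run, split the integrals in (1) by runs. An earlier run contributes its length times an integral over $\zeta'\in[0,1]$. The current run contributes $\zeta$ times its length times such an integral, with the attended state evaluated at $\zeta\zeta'$. The integrands are jointly analytic by induction, and integration over a compact interval preserves analyticity. The denominator is positive because it includes the first run. □

### Two memories vary independently

Fix affinely independent $e_1,\dots,e_m\in\mathbb R^{d_0}$ with sum zero. Put
$$y(p)=\frac{\sum_ip_ie_i}{\sum_ip_i}.$$
The image of the positive orthant under $y$ is open.

**Lemma 3:** Let $r=2VJm$, so that $K=6r+1$. Let $\Phi:\mathbb R^{d_0}\to\mathbb R^r$ be real-analytic, with $1,\Phi_1,\dots,\Phi_r$ linearly independent. Then
$$I(u)=\int_0^m\Phi(y(p(t)))\,dt$$
has a derivative of rank $r$ on an open, connected set $\Omega'\subseteq\Omega$ of full measure.

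**Proof:** For $p,p'$ in the positive orthant, let $\mathcal I(p,p')$ be the line integral of $\Phi(y)\,(dp_1+\dots+dp_m)$ from $p$ to $p'$, changing the coordinates in order. This function is analytic. Define the $r\times m$ matrix
$$\Lambda(p^-,p,p^+)=\partial_p\big[\mathcal I(p^-,p)+\mathcal I(p,p^+)\big].$$
For $2\le k\le K-1$, we have $\partial I/\partial u_k=\Lambda(u_{k-1},u_k,u_{k+1})$.

*Step 1: No nonzero $\xi\in\mathbb R^r$ satisfies $\xi^\top\Lambda=0$ on a nonempty open set.*

Suppose that it does. By analyticity, the identity holds for all triples in the orthant. Thus $\xi^\top[\mathcal I(p^-,p)+\mathcal I(p,p^+)]$ is independent of $p$.

Take $p^-$ and $p^+$ to be opposite corners of a two-dimensional axis-parallel rectangle. Take $p$ to be each of the other corners in turn. With $\varphi=\xi^\top\Phi\circ y$, the form $\varphi\,(dp_1+\dots+dp_m)$ integrates to zero around every such rectangle. By Green's theorem, all partial derivatives of $\varphi$ are equal.

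The function $\varphi$ is homogeneous of degree zero, so $\sum_ip_i\partial_i\varphi=0$. Its partial derivatives therefore vanish. Hence $\xi^\top\Phi$ is constant on an open set, and so everywhere. This contradicts linear independence.

*Step 2: Full rank.*

Choose $6r$ open boxes in $(0,1)^m$, each coordinatewise below the next. Group the vertices into $2r$ consecutive triples, and write $\Lambda_j=\Lambda(u_{3j-2},u_{3j-1},u_{3j})$.

Choose the triples successively from their boxes. Whenever the columns obtained so far span a proper subspace of $\mathbb R^r$, Step 1 lets us choose the next triple so as to enlarge the span. Thus neither of the analytic functions
$$D_1=\det\sum_{j=1}^r\Lambda_j\Lambda_j^\top,\qquad D_2=\det\sum_{j=r+1}^{2r}\Lambda_j\Lambda_j^\top$$
vanishes identically on the convex set $\Omega$. The set $\Omega'=\{D_1\ne0\}\cup\{D_2\ne0\}$ is open and has full measure, and the derivative of $I$ has rank $r$ on it.

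*Step 3: Connectedness.*

The functions $D_1$ and $D_2$ depend on disjoint groups of variables. Take an open box $B_1\times B_2\subseteq\Omega$, split according to these groups. Its intersection with $\Omega'$ is
$$(G_1\times B_2)\cup(B_1\times G_2),$$
where $G_1$ and $G_2$ are nonempty. This set is connected and dense in the box. A partition of $\Omega'$ into two nonempty open sets would therefore extend to such a partition of $\Omega$, which is impossible. □

**Lemma 4:** There is an open, connected set $\Omega'\subseteq\Omega$ of full measure with the following property. For every $u\in\Omega'$ and Lebesgue-almost every $(\theta,\theta')$, the derivative of $(H_\theta,H_{\theta'})$ at $u$ has rank $2Vd$.

**Proof:** By Lemma 2, the minors of this derivative are analytic in $(\theta,\theta')$. It suffices to find one pair of full rank for each $u\in\Omega'$.

*Step 1: A family of weights.*

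Let $w$ be the first basis vector of $\mathbb R^{d_0}$. Choose $e_1,\dots,e_m$ as above and further vectors $e_{m+1},\dots,e_V$, all with distinct first coordinates. Choose $e_0$ so that every $\omega_i=\langle w,e_i+e_0\rangle$ is positive. Choose positive numbers $\mu_a,\mu_a'$, for $1\le a\le J$, so that the $2VJ$ products $\mu_a\omega_i$ and $\mu_a'\omega_i$ are distinct.

Split $\mathbb R^d$ into $J$ groups of $d_0$ coordinates. Let $\iota_a$ be the inclusion of group $a$, and let $\pi$ be the projection onto group 1. For $\eta\ne0$, define $\theta(\eta)$ as follows.

- The embeddings are $E_i=\eta^2\iota_1(e_i+\eta e_0)$.
- In block 1, all heads have $W_Q=W_K=0$ and $W_V=\sqrt\epsilon\,\eta^{-1}\pi$. Head 1 has $W_O=\iota_1$, and the others have $W_O=0$.
- In block 2, all heads have $W_K=\sqrt\epsilon\,\eta^{-1}ww^\top\pi$ and $W_V=\sqrt\epsilon\,\eta^{-1}\pi$. Head $a$ has $W_Q=\sqrt\epsilon\,\eta^{-2}\mu_aww^\top\pi$ and $W_O=\iota_a$.
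- All MLPs vanish, as do all later matrices $W_O$.

Define $\theta'(\eta)$ in the same way using $\mu_a'$.

*Step 2: The limit as $\eta\to0$.*

We have $\sqrt\epsilon\operatorname{nor}(h)=h\,(1+|h|^2/(\epsilon d))^{-1/2}$. Attention in block 1 is uniform, so
$$g^1(t,i)=E_i+\eta\,\iota_1\big(y(p(t))+\eta e_0+O(\eta^4)\big).$$
Also, $y(p(m))=0$. Hence $\eta^{-1}g^1(t,i)$ and $\eta^{-2}g^1(m,i)$ extend analytically to $\eta=0$. Their values there are $\iota_1y(p(t))$ and $\iota_1(e_i+e_0)$.

At $\eta=0$, block 2 therefore has keys $y_1(p(t))w$ and values $y(p(t))$. Its queries at time $m$ are $\mu_a\omega_iw$. Queries at earlier times do not affect $H$, because all later blocks are the identity.

Parametrizing runs as in Lemma 2 shows that $H_{\theta(\eta)}(u)$ extends analytically in $(\eta,u)$ to $\eta=0$. Its component for token $i$ and group $a$ is then
$$\frac{\int_0^mG(\lambda y_1(p(t)))\,y(p(t))\,dt}{\int_0^mG(\lambda y_1(p(t)))\,dt},\qquad \lambda=\mu_a\omega_i,\qquad G(z)=\int_\Gamma e^{z\langle w,gw\rangle}dg.\tag{3}$$
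The second model gives the same expression with $\lambda=\mu_a'\omega_i$.

*Step 3: Linear independence.*

Let $\Phi$ list the functions $G(\lambda y_1)$ and $G(\lambda y_1)y_j$, for all $2VJ$ values of $\lambda$ and all $j\le d_0$. There are $r=2VJm$ of them.

As $z\to+\infty$, we have $G(z)=e^{z+o(z)}$. Indeed, $\langle w,gw\rangle\le1$, with equality at the identity, and every neighborhood of the identity has positive Haar measure.

Suppose that $\sum_\lambda G(\lambda y_1)A_\lambda(y)$ is constant, where the $A_\lambda$ are affine and not all zero. Take the largest $\lambda$ with $A_\lambda\ne0$. Fix the coordinates other than $y_1$ so that $A_\lambda$ is a nonzero function of $y_1$. As $y_1\to+\infty$, its term is unbounded and dominates all the others. This is a contradiction, so $1,\Phi_1,\dots,\Phi_r$ are linearly independent.

By Lemma 3, the numerators and denominators in (3), taken together, have a surjective derivative on $\Omega'$. The map that forms the quotients also has a surjective derivative. The limiting pair therefore has rank $2Vd$ on $\Omega'$. At each fixed $u\in\Omega'$, this rank persists for small nonzero $\eta$. □

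By Fubini's theorem, for almost every pair of models the rank is full at almost every $u$. The pair $(H_\theta(U),H_{\theta'}(U))$ then has a Lebesgue density. This density vanishes almost everywhere on the set where the product of its marginal densities vanishes. Writing $\nu_\theta$ for the law of $H_\theta(U)$, we obtain
$$\operatorname{Law}(H_\theta(U),H_{\theta'}(U))=\rho_{\theta,\theta'}\cdot(\nu_\theta\otimes\nu_{\theta'})\tag{4}$$
for an integrable function $\rho_{\theta,\theta'}$. In particular, $\nu_\theta$ has a density for almost every $\theta$. By Assumption 2, these statements also hold almost surely under $\Pi$.

### Signatures converge to functions of the memory

Let $S_\theta^\infty(u)$ be the table whose $(s,c)$ entry is $\lfloor2^bW_U\operatorname{nor}(g^L(m,i))\rfloor$. Here $i$ is the last token of $c$, or $m$ if $c$ is empty. This table is a function of $H_\theta(u)$. Put
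$$\operatorname{err}(\theta)=\Pr\big(S_\theta(X)\ne S_\theta^\infty(U)\big).$$

**Lemma 5:** Fix $b$. For $\Pi$-almost every $\theta$,
$$\Pr\big(S_{\tilde\theta}(X)\ne S_\theta^\infty(U)\big)\to0\quad\text{as }\tilde\theta\to\theta\text{ and }n/(\ell+1)\to\infty.$$
Consequently, $\mathbb E_\theta\operatorname{err}(\theta)\to0$ as $n/(\ell+1)\to\infty$.

**Proof:** The map $\operatorname{nor}$ is a diffeomorphism onto an open ball, and the rows of $W_U$ are almost surely nonzero. Since $\nu_\theta$ has a density, each of the $V^2$ limiting logits has an atomless law. For almost every $u$, none of them lies in $2^{-b}\mathbb Z$. For such $u$, Lemma 1 shows that the two tables eventually agree. Both claims follow by dominated convergence. □

## Deferred Proofs (★)

For $f\in L^2(\Omega)$, write $P_\theta f=\mathbb E[f(U)\mid H_\theta(U)]$. This is an orthogonal projection. It is measurable in $\theta$, being the limit of conditional expectations on dyadic partitions of the range of $H_\theta$. Norms in Lemmas 6–8 are $L^2$ norms.

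The next lemma expresses the absence of common information in the sense of Gács and Körner [18]. Its proof is an elementary form of Hopf's argument from ergodic theory.

**Lemma 6:** If $f$ is bounded and $P_\theta f=f$ on a set of $\theta$ of positive $\Pi$-measure, then $f$ is almost everywhere constant.

**Proof:** That set has positive Lebesgue measure. Fix $u\in\Omega'$. By Lemma 4, the set contains $\theta,\theta'$ whose joint memory has full rank at $u$.

Near $u$, we can therefore use $H_\theta$, $H_{\theta'}$ and some further functions as coordinates on a box. Almost everywhere on this box, $f$ is a function of the first group of coordinates alone. It is also a function of the second group alone. By Fubini's theorem, it is almost everywhere constant on the box. Finally, $\Omega'$ is connected and has full measure. □

**Lemma 7:** For all $v,\alpha>0$ there is $\gamma_0>0$ such that every measurable $f:\Omega\to[-1,1]$ with $\operatorname{Var}f(U)\ge v$ satisfies
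$$\Pi\{\theta:\|f-P_\theta f\|^2<\gamma_0\}\le\alpha.$$

**Proof:** Otherwise there are such functions $f_k$ for which the sets
$$\Theta_k=\{\theta:\|f_k-P_\theta f_k\|<1/k\}$$
have measure greater than $\alpha$. Pass to a subsequence that converges weakly in $L^2$ to some $f$. Then $|f|\le1$, and the functions $g_k=f_k-f$ are bounded by 2 and converge weakly to zero. We show that they converge in norm.

Fix a pair satisfying (4). Write $P_\theta g_k=\varphi_k(H_\theta)$ and $P_{\theta'}g_k=\psi_k(H_{\theta'})$, with $|\varphi_k|,|\psi_k|\le2$. Then
$$\langle P_\theta g_k,P_{\theta'}g_k\rangle=\int\psi_k(h')\left[\int\varphi_k(h)\rho_{\theta,\theta'}(h,h')\,d\nu_\theta(h)\right]d\nu_{\theta'}(h').$$
For almost every $h'$, the function $\rho_{\theta,\theta'}(\cdot,h')$ has integral 1. The bracket is therefore at most 2 in absolute value, and it equals
$$\mathbb E\big[g_k(U)\rho_{\theta,\theta'}(H_\theta(U),h')\big].$$
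This tends to zero, since a uniformly bounded, weakly null sequence tends to zero against every $L^1$ function. By dominated convergence, the inner product tends to zero.

Average over independent $\theta,\theta'$. Dominated convergence gives $\|\mathbb E_\theta P_\theta g_k\|^2\to0$. Hence
$$\mathbb E_\theta\|P_\theta g_k\|^2=\langle g_k,\mathbb E_\theta P_\theta g_k\rangle\longrightarrow0.$$
Since $\Pi(\Theta_k)>\alpha$, we can choose $\theta_k\in\Theta_k$ with $\|P_{\theta_k}g_k\|\to0$. It follows that
$$\|g_k\|^2=\langle g_k,f_k-P_{\theta_k}f_k\rangle+\langle P_{\theta_k}g_k,f_k\rangle-\langle g_k,f\rangle\longrightarrow0.$$

Thus $\operatorname{Var}f(U)\ge v$. On $\Theta_k$ we also have $\|f-P_\theta f\|\le1/k+\|g_k\|$. Letting $k\to\infty$ gives $\Pi\{P_\theta f=f\}\ge\alpha$, which contradicts Lemma 6. □

**Lemma 8:** Lemma 7 also holds, with a different constant $\gamma_1>0$, for functions whose values are probability vectors on a countable set.

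**Proof:** Let $f=(f_y)$ have variance at least $v$. Take independent uniform signs $\xi_y$, and put $f_\xi=\sum_y\xi_yf_y\in[-1,1]$. Orthogonality of the signs gives
$$\mathbb E_\xi\operatorname{Var}f_\xi=\operatorname{Var}f,\qquad \mathbb E_\xi\|f_\xi-P_\theta f_\xi\|^2=\|f-P_\theta f\|^2.$$
Call $\xi$ good if $\operatorname{Var}f_\xi\ge v/2$. Since these variances are at most 1, the good signs have probability at least $v/2$.

Take $\gamma_0$ from Lemma 7 for $(v/2,\alpha/2)$, and put $\gamma_1=\gamma_0v/4$. Suppose that $\|f-P_\theta f\|^2<\gamma_1$. By Markov's inequality, $\|f_\xi-P_\theta f_\xi\|^2<\gamma_0$ for at least half of the good signs, measured by probability.

For each good $\xi$, the last inequality holds on a set of $\theta$ of measure at most $\alpha/2$. By Fubini's theorem, the supposition holds on a set of measure at most $\alpha$. □

**Proof of Theorem 1:** Take $\gamma_1\le v$ from Lemma 8 for $(v,\alpha/2)$, and put $\gamma=\gamma_1/2$. Given $b$, Lemma 5 and Markov's inequality provide $C$ such that
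$$\Pi\{\operatorname{err}(\theta)>\gamma_1/4\}\le\alpha/2\qquad\text{whenever }n\ge C(\ell+1).$$

Let $f(u)=F(x_n(u))$. Write $\mathbb E[F(X)\mid S_\theta(X)]=\Psi_\theta(S_\theta(X))$. On signatures that never occur, let $\Psi_\theta$ be any probability vector. Since $S_\theta^\infty$ is a function of $H_\theta$,
$$\|f-P_\theta f\|^2\le\mathbb E\|F(X)-\Psi_\theta(S_\theta^\infty(U))\|^2\le\operatorname{Res}_\theta(F)+2\operatorname{err}(\theta).$$
So $\operatorname{Res}_\theta(F)<\gamma$ implies either $\operatorname{err}(\theta)>\gamma_1/4$ or $\|f-P_\theta f\|^2<\gamma_1$. Each of these events has probability at most $\alpha/2$. □

## Deferred Proofs (★★)

**Proof of Theorem 3:** Take $\delta\le\tau/2$, and suppose that $\|F(X)-F(X^*)\|\le\delta$. Some two tokens $i\ne j$ have probability at least $\tau/2$ under both laws. Their log-odds under the two laws differ by at most $4\delta/\tau$.

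Fix $i,j$ and the two route labels. There are at most $V^2M^2$ choices. Masking does not change the log-odds of surviving tokens, as observed in [1]. Given $X^*$, the event therefore confines the logit difference $(z_i-z_j)(sXc)$ to an interval of length
$$8T_{\max}\delta/\tau+2^{1-b}.$$
Here $s,c$ are the hidden strings of the first route.

As $n/(\ell+1)\to\infty$, Lemma 1 makes this difference close in probability, uniformly in $s,c$, to one of finitely many limiting logit differences. These are atomless, because $\nu_\theta$ has a density and the rows of $W_U$ are almost surely distinct. An atomless law gives uniformly small probability to short intervals. For small $\delta$ and large $b_0,C_0$, each choice thus contributes at most $\beta/(V^2M^2)$.

The last assertion follows from $\operatorname{Var}_n(F)=\frac12\mathbb E\|F(X)-F(X^*)\|^2$. □

**Lemma 9:** For every $\tau>0$ there is $\beta_0>0$ with the following property. For every $b$ there is $C$ such that, whenever $n\ge C(\ell+1)$ and a fixed system $F$ is $(2\delta,\beta_0)$-diffuse,
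$$\Pr_{\theta,X,X'}\big(\|F(X)-F(X')\|\le\delta\big)\le\tau.$$

**Proof:** Call this probability $q$. Given $X$, draw independent weights $\theta,\theta'$ and respective partners $X',X''$. The events that each partner's answer law is within $\delta$ of $F(X)$ are conditionally independent and have the same conditional probability. By Jensen's inequality and the triangle inequality,
$$q^2\le\Pr(\|F(X')-F(X'')\|\le2\delta).$$

Fix $\theta,\theta'$. Let $\chi(S,S')$ be the probability that two independent probes have answer laws within $2\delta$, conditional on their having $\theta$-signature $S$ and $\theta'$-signature $S'$, respectively. Put $\chi=0$ if either condition is impossible. For these weights, the probability on the right above is $\mathbb E\chi(S_\theta(X),S_{\theta'}(X))$. Diffuseness gives
$$\mathbb E\chi(S_\theta(X),S_{\theta'}(X^*))\le\beta_0.$$

Replacing signatures by their limits changes each of these two expectations by at most $\operatorname{err}(\theta)+\operatorname{err}(\theta')$. The limiting expectations integrate the same $[0,1]$-valued function against the joint law in (4) and against the product law. Split according to whether $\rho_{\theta,\theta'}$ exceeds a level $Q$, and average over the weights. This gives
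$$q^2\le Q\beta_0+\Pr\big(\rho_{\theta,\theta'}(H_\theta(U),H_{\theta'}(U))>Q\big)+2(Q+1)\mathbb E_\theta\operatorname{err}(\theta).$$
The middle term does not depend on $F,b,\ell,n$, and it tends to zero as $Q\to\infty$. Choose $Q$, then $\beta_0$, and then $C$, so that each term is at most $\tau^2/3$. □

**Proof of Theorem 4:** Apply Lemma 9 with $\tau=\alpha/(4M)$, and put $\beta=\beta_0/2$.

Draw $N$ independent triples $(X,X',X^*)$. By Hoeffding's inequality, we can choose $N$ so that any specified empirical frequency has error less than $\min(1/(4M),\beta_0/4)$, except with probability $\alpha/4$.

For prompts $x,x'$, take answers $Y_1,Y_2$ to $x$ and $Y_1',Y_2'$ to $x'$. The bounded statistic
$$1[Y_1=Y_2]+1[Y_1'=Y_2']-2\cdot1[Y_1=Y_1']$$
has mean $\|F(x)-F(x')\|^2$. Using $O(\delta^{-4}\log(2N/\alpha))$ repetitions per pair, estimate this quantity for all pairs $(X,X')$ and $(X,X^*)$. Except with probability $\alpha/4$, all the errors are at most $\delta^2/3$.

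Accuse B if both of the following hold.

- (a) A fraction at least $3/(4M)$ of the partner pairs have estimate at most $\delta^2/2$.
- (b) A fraction at most $3\beta_0/4$ of the independent pairs have estimate at most $6\delta^2$.

Consider a routed stack. Given their common signature, $X$ and $X'$ are independent and identically distributed. Their labels therefore agree with probability at least $1/M$, and in that case $F(X)=F(X')$. This gives (a). An independent pair counted in (b) has distance less than $3\delta$, so diffuseness gives (b). The total failure probability is at most $3\alpha/4$.

Now condition on an independent system. If it is not $(2\delta,\beta_0)$-diffuse, then (b) fails except with probability $\alpha/2$. Otherwise, apply Lemma 9 and Markov's inequality. Outside a set of $\theta$ of measure at most $\alpha/2$, partners have distance at most $\delta$ with probability at most $1/(2M)$. Every pair counted in (a) has distance less than $\delta$. Hence (a) fails except with total probability $\alpha$. □

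## Conclusion

For the transformers of Assumption 1, with weights drawn from a density, one test decides ownership against every responsive stateless stack that sees the prompt only through token counts and rounded logits. Decoders, system prompts, hidden reasoning and output rewriting need no separate analysis, because none of them recovers a distinction that the model has lost. An independent system with varying answers is, with high probability, sensitive to distinctions that the owner's model loses. This takes the place of an axiom about innocent models.

The result establishes identifiability and controls the number of queries. It does not give a practical audit. Our probes have $Km$ runs, roughly $10^{12}$ for the dimensions of an eight-billion-parameter model. The gap comes from compactness, and we give no efficient method for finding partners. Theorem 5 shows that prompt length cannot stay bounded as the thief's precision grows. The necessary rate of growth remains open.
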